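\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lie}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Number of Integrators Needed to Compute Channel Capacity at an Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a discrete memoryless channel with $n$ inputs and $m$ outputs can be read at the equilibrium of an analog circuit proposed by Beretta, Chiarot, Cin\`a and Pelillo, which couples $n-1$ independent integrators in one feedback loop. This paper determines how much of this feedback is necessary. We consider circuits of any finite size that return the exact capacity at a nondegenerate equilibrium, for all channels near a generic one whose optimal input uses $k$ symbols. With algebraic, exponential and logarithmic gates, the least number of integrators is $\min\{k-1,m-k\}$, and that many must lie in a single loop. If arbitrary smooth gates are admitted and every loop has at most $p<\min\{k-1,m-k\}$ integrators, then some non-algebraic gate must have at least $(k-1-p)(m-k-p)$ inputs. This trade-off is tight within a factor of two. In particular, for $m\ge 2n-1+\phi$, the vector-flow circuit has the fewest integrators possible, even among circuits that may use any smooth functions of $\phi$ variables.
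\end{abstract}

\begin{IEEEkeywords}
Analog computation, capacity, differential algebra, discrete memoryless channel, feedback, lower bounds, vector flow.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} capacity of a discrete memoryless channel (DMC) is defined by a concave maximization \cite{shannon48}, and it is usually computed with the iteration of Arimoto \cite{arimoto} and Blahut \cite{blahut}. Beretta \textit{et al.} \cite{bccp} introduced a continuous-time counterpart of this iteration, studied further in \cite{bp}, and drew an analog circuit that runs it. Their circuit stores the input distribution in integrators and feeds it back through modules that can be built from arithmetic operations and logarithms. Since probabilities sum to one, a channel with $n$ inputs takes $n-1$ independent integrators, all coupled to one another.

It is natural to ask whether a better design could do with less feedback, for instance with one integrator surrounded by many gates, or with a cascade of small loops. Counting unknowns does not settle the matter. Only one number is required as output. A polynomial system with finitely many solutions reduces to one equation in one unknown, however many unknowns it starts with. Moreover, when the transition matrix is invertible and all inputs are used, Muroga's formula \cite{muroga} gives the capacity with no feedback at all.

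Earlier work on the limits of such computations measures other resources. The theory of analog computers that goes back to \cite{shannon41} has developed measures of time and trajectory length, see \textit{e.g.} \cite{bgp,chenhuang}. Known obstructions for channels concern Turing computability \cite{boche} or failure of analyticity \cite{mimo}. Hilbert's thirteenth problem asks how many inputs the gates of a formula must have \cite{ostrowski,kolmogorov,vitushkin,farbwolfson}, and thus concerns circuits without feedback. Closer to our question, Jones \textit{et al.} \cite{jkls} use Ax's theorem \cite{ax} to control the number of variables in an implicit definition by exponential polynomials. There, each intermediate exponential takes up a variable. We know of no lower bound on the number of feedback variables needed for the capacity when intermediate gates cost nothing.

This paper proves such a bound, together with matching constructions. The results concern exact computation at a nondegenerate equilibrium, in a neighborhood of a regular channel. Regular channels, defined in Section~\ref{sec:problem}, form a dense open set. Suppose that the channel has $m$ outputs and that its optimal input uses $k$ symbols. With algebraic, exponential and logarithmic gates, exactly $\min\{k-1,m-k\}$ integrators are needed, and they cannot be spread over smaller loops. Hence the circuit of \cite{bccp} has the fewest integrators possible whenever $m\ge 2n-1$. Already for $3\times5$ channels, the capacity cannot be obtained by solving one nondegenerate elementary scalar equation after another.

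We then let the designer use arbitrary $C^\infty$ gates, also inside the loops. If each loop has at most $p<\min\{k-1,m-k\}$ integrators, one of these gates must have at least
\begin{equation*}
(k-1-p)(m-k-p)
\end{equation*}
inputs. Twice this number suffices on a dense open set of channels. For $p=0$ this is a statement about superpositions, in the spirit of Hilbert's problem. Our concern is with $p\ge1$, where the inputs of a gate may depend on its own output.

The proof uses the differential forms of Ax \cite{ax} and Rosenlicht \cite{rosenlicht}, and a quantity modeled on the predimension of exponential algebra \cite{kirby}. We follow the circuit gate by gate and count how many of the $m-1$ logarithmic relations in the optimality conditions have been accounted for. With $p$ integrators the count is always at most $p$ or at least $m-1-p$. A single gate must therefore cross the gap, and the main work is to show that such a gate has many inputs.

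Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} defines the circuits. Section~\ref{sec:general} develops the lower bound for a general class of systems. Section~\ref{sec:capacity} applies it to the capacity and gives the constructions. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} comment on the hypotheses and on what remains open. Auxiliary proofs are in the Appendix.

\section{Notations}\label{sec:notation}
\noindent Logarithms are natural, $D(\cdot\|\cdot)$ is the relative entropy, $[n]=\{1,\dots,n\}$, and $u\cdot v=\sum_j u_jv_j$. The symbol $\odot$ is the entrywise product, and $\exp$ and $\ln$ act entrywise on vectors. Smooth means $C^\infty$.

For variables $t=(t_1,\dots,t_N)$, let $\M$ be an algebraic closure of the fraction field of $\C[[t]]$. The derivations $\partial_i=\partial/\partial t_i$ extend uniquely to $\M$, and their common field of constants is $\C$. A smooth germ at $t=0$ is always replaced by its Taylor series, which lies in $\M$.

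All fields contain $\C$. We write $\Omega_F$ for the $F$-vector space of K\"ahler differentials of $F$ over $\C$, and use the following standard facts \cite[Ch.~16]{eisenbud}, \cite{rosenlicht}. Let $F\subset L$.
\begin{itemize}
\item The space $L\otimes_F\Omega_F$ embeds in $\Omega_L$. We write $LV$ for the $L$-span of a set $V$.
\item The rank of $\dd v_1,\dots,\dd v_l$ modulo $L\Omega_F$ is the transcendence degree of $v_1,\dots,v_l$ over $F$.
\item The dual of $\Omega_L$ is the space of $\C$-linear derivations of $L$. Such a derivation $\partial$ acts on $\Omega_L$ by $\Lie_\partial(u\,\dd v)=\partial u\,\dd v+u\,\dd(\partial v)$. We have $\Lie_\partial=\iota_\partial\dd+\dd\iota_\partial$, where $\iota_\partial$ is contraction.
\end{itemize}
These differentials record only algebraic relations. Thus $\dd(\ln u)-\dd u/u$ is in general a nonzero form, although it vanishes on every $\partial_i$. We put $T=\{\dd t_1,\dots,\dd t_N\}$. A \emph{logarithmic form over $L$} is a $\C$-linear combination of forms $\dd u/u$ with $u\in L^*$.

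\begin{lemma}[Ax, Rosenlicht]\label{lem:ros}
Let $F\subset L$, let $v\in L$, and let $\zeta$ be a logarithmic form over $L$. If $\dd v-\zeta\in L\Omega_F$, then $v$ is algebraic over $F$, and $\zeta$ is a logarithmic form over the algebraic closure of $F$ in $L$.
\end{lemma}
This is \cite[Prop.~4]{rosenlicht}, applied after rewriting $\zeta$ with coefficients that are linearly independent over $\mathbb{Q}$. The next lemma is also standard, and its proof is recalled in the Appendix.

\begin{lemma}[Descent]\label{lem:descent}
Let $\mathcal D$ be a set of derivations of $L$ with common field of constants $G$. Let $V$ be a $G$-vector space, and let $\mathcal D$ act on $L\otimes_GV$ through the first factor. If an $L$-subspace $W$ is stable under $\mathcal D$, then $W$ is spanned by $W\cap V$, and every $v$ with $\mathcal Dv\subset W$ lies in $V+W$.
\end{lemma}

\section{Problem formulation}\label{sec:problem}
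\subsection{Channels}
\noindent A DMC is given by an $n\times m$ stochastic matrix $P$ with rows $P_i$. An input distribution $z$ induces the output distribution $q=\sum_iz_iP_i$ and the mutual information
\begin{equation*}
I(z)=\sum_i c_iz_i-\sum_jq_j\ln q_j,\qquad c_i=\sum_jP_{ij}\ln P_{ij}.
\end{equation*}
The capacity is $C=\max_zI(z)$. By \cite[Thm.~4.5.1]{gallager}, $z$ is optimal if and only if, for some constant $C$,
\begin{equation}\label{eq:kkt}
D(P_i\|q)\le C\quad\text{for all $i$, with equality if $z_i>0$.}
\end{equation}
The constant is then the capacity.

For $k\ge2$, we call $P$ \emph{$k$-regular} if its entries are positive and it has an optimal input supported on $k$ linearly independent rows, with strict inequality in \eqref{eq:kkt} for the other rows. These $k$ rows are \emph{active}. The $k$-regular channels form an open set, on which $z$, $q$ and $C$ are analytic functions of the active rows. This set is nonempty for $2\le k\le\min\{n,m\}$, and the union over $k$ is dense (see the Appendix).

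\subsection{Circuits}
\noindent A \emph{gate} is a smooth real function defined near its operating point. We distinguish three kinds.
\begin{itemize}
\item \emph{Algebraic gates} are the real constants, the four arithmetic operations, and the extraction of a simple root of a polynomial whose coefficients are the inputs.
\item \emph{Elementary gates} are $\exp$ and $\ln$.
\item \emph{Free gates} are arbitrary smooth functions.
\end{itemize}
A \emph{loop with $p$ integrators} is an ODE
\begin{equation}\label{eq:loop}
\dot s=f(s,w),\qquad s\in\R^p,
\end{equation}
where $f$ is computed by a finite acyclic network of gates and $w$ is a list of external signals. A \emph{circuit} is a finite sequence of loops, followed by an acyclic network that computes the output from $P$ and the states. The external signals of each loop are the entries of $P$ and the states of the earlier loops. Every finite network of gates and integrators in which each cycle passes through an integrator has this form, the loops being its strongly connected components.

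The \emph{width} of a circuit is the largest number of integrators in one loop, so it is at most the total number of integrators. Its \emph{fan-in} is the largest number of inputs of a free gate, or $0$ if there is none. The numbers of gates and of loops are not restricted.

Let $s(P)$ be an equilibrium of the circuit that depends smoothly on $P$ near a channel $P^\circ$. We call it \emph{admissible} if one of the following holds:
\begin{itemize}
\item[(E1)] it is \emph{nondegenerate}, that is, in every loop the Jacobian $\partial f/\partial s$ is invertible at $P^\circ$;
\item[(E2)] the gates and $s(\cdot)$ are analytic, and for every $P$ near $P^\circ$ the state of each loop is an isolated zero of $f(\cdot,w)$.
\end{itemize}
Exponential stability implies (E1). In the analytic case, asymptotic stability for all $P$ near $P^\circ$ implies (E2). The circuit \emph{computes} a function near $P^\circ$ if its output at an admissible equilibrium equals that function for all $P$ near $P^\circ$.

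\section{Feedback and linear-logarithmic systems}\label{sec:general}
\noindent The conditions \eqref{eq:kkt} impose linear equations on $q$ and further linear equations on $\ln q$. In this section we study such systems abstractly, for circuits whose inputs are the variables $t$.

Let $\alpha,\beta\ge1$. Let $x_j\in\M^*$ and $y_j\in\M$, for $j\in[\alpha+\beta]$, satisfy $\partial_iy_j=\partial_ix_j/x_j$ for all $i$. Put
\begin{equation*}
\xi_j=\dd x_j/x_j,\qquad \omega_j=\dd y_j-\xi_j .
\end{equation*}
Each $\omega_j$ is closed and vanishes on every $\partial_i$, so $\Lie_{\partial_i}\omega_j=0$. Let $K$ be an algebraically closed field with $\C(t)\subset K\subset\M$, and let $\M^{\alpha+\beta}=A\oplus B$ with $\dim A=\alpha$ and $\dim B=\beta$. We call these data a \emph{linear-logarithmic system of type $(\alpha,\beta)$} if the following hold.
\begin{itemize}
\item[(L1)] The space $A$ has a basis of vectors $a$ with entries in $\C(t)$ and $a\cdot y\in K$. Also, $b\cdot\xi\in\M\Omega_K$ for all $b\in B$.
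\item[(L2)] For every subspace $\Lambda\subset\C^{\alpha+\beta}$ of dimension $r$,
\begin{align*}
\dim(A\cap\M\Lambda)&=\max\{0,r-\beta\},\\
\dim(B\cap\M\Lambda)&=\max\{0,r-\alpha\}.
\end{align*}
\item[(L3)] If $a_1,\dots,a_l\in A$ are linearly independent and have entries in $\C(t)$, then $\partial\mapsto(\partial a_1,\dots,\partial a_l)$ maps the $\M$-span of the $\partial_i$ onto $(\M^{\alpha+\beta}/A)^l$.
\end{itemize}
We fix such a system throughout the section. Writing $v=v_A+v_B$ with $v_A\in A$ and $v_B\in B$, we get from (L1)
\begin{equation}\label{eq:split}
v\cdot\dd y\equiv v_B\cdot\omega,\quad v\cdot\xi\equiv-v_A\cdot\omega\pmod{\M\Omega_K}.
\end{equation}

\subsection{Stages}
\noindent A \emph{stage} is a pair $(F,\Theta)$, where $F$ is an algebraically closed field with $K\subset F\subset\M$, and $\Theta$ is a subspace of $\Omega_F$ such that:
\begin{itemize}
\item[(S1)] every form in $\Theta$ vanishes on $\partial_1,\dots,\partial_N$;
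\item[(S2)] $\dd\Theta\subset\Theta\wedge\Omega_F$;
\item[(S3)] $\Theta+FT$ contains $\Omega_K$ and has finite codimension $\delta$ in $\Omega_F$.
\end{itemize}
In our application, $F$ contains the signals met so far and $\Theta$ records the chain rule for the gates met so far. The number $\delta$, called the \emph{defect}, counts the states that these gates leave undetermined. Define
\begin{align*}
\Lambda&=\{c\in\C^{\alpha+\beta}: c\cdot\omega\in\M\Theta\},\\
S&=\{v\in\M^{\alpha+\beta}: v\cdot\omega\in\M\Omega_F\}.
\end{align*}
The \emph{rank} of the stage is $r=\dim\Lambda$.

\begin{lemma}[Gap]\label{lem:gap}
Every stage has the following properties.
\begin{itemize}
\item[(a)] If $c\in\Lambda$, then $c\cdot y\in F$, the form $c\cdot\xi$ is logarithmic over $F$, and $c\cdot\omega\in\Theta$.
\item[(b)] $\dim S\le r+\delta$.
\item[(c)] If $\delta<\min\{\alpha,\beta\}$, then $r\le\delta$ or $r\ge\alpha+\beta-\delta$.
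\item[(d)] If $r\le\alpha$, then $y$ has transcendence degree at least $\beta-\delta$ over $F$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Part (a) follows from Lemma~\ref{lem:ros} and $\Omega_F\cap\M\Theta=\Theta$.

By (S1) and (S2), $\M\Theta$ is stable under each $\Lie_{\partial_i}$. Since $\Lie_{\partial_i}(v\cdot\omega)=(\partial_iv)\cdot\omega$, the space $\{v:v\cdot\omega\in\M\Theta\}$ is stable under each $\partial_i$. By Lemma~\ref{lem:descent} it equals $\M\Lambda$. If $v\cdot\omega\in\M\Theta+\M T$, evaluation on the $\partial_i$ shows that the component in $\M T$ is zero. Hence $S/\M\Lambda$ embeds in $\M\Omega_F/(\M\Theta+\M T)$, which proves (b).

By (a) and \eqref{eq:split}, $S$ contains $c_A$ and $c_B$ for every $c\in\Lambda$. By (L2), the projections of $\M\Lambda$ on $A$ and on $B$ have dimensions $\min\{r,\alpha\}$ and $\min\{r,\beta\}$. So (b) gives $\min\{r,\alpha\}+\min\{r,\beta\}-r\le\delta$, that is,
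\begin{equation}\label{eq:profile}
\min\{r,\ \alpha,\ \beta,\ \alpha+\beta-r\}\le\delta .
\end{equation}
This proves (c).

By \eqref{eq:split}, the transcendence degree in (d) is $\beta-\dim(S\cap B)$. For $r\le\alpha$ we have $B\cap\M\Lambda=0$, so $\dim(S\cap B)\le\delta$ by (b).
\end{IEEEproof}

We call a stage with $\delta<\min\{\alpha,\beta\}$ \emph{low} if $r\le\delta$, and \emph{high} if $r\ge\alpha+\beta-\delta$.

\subsection{The effect of a gate}
\noindent Let $(F,\Theta)$ be a stage, and let $g$ be a gate whose inputs $u_1,\dots,u_\phi$ are power series in $F$. For each multi-index $\gamma$, let $g_\gamma\in\C[[t]]$ be the partial derivative of $g$ of order $\gamma$, evaluated at $u$. With $e_i$ the $i$th unit multi-index, put
\begin{equation*}
\theta_\gamma=\dd g_\gamma-\sum_{i=1}^{\phi}g_{\gamma+e_i}\,\dd u_i .
\end{equation*}
Let $L$ be the algebraic closure of the field generated by $F$ and all $g_\gamma$. Let $\Theta^+$ be the $L$-span of $\Theta$ and all $\theta_\gamma$.

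The pair $(L,\Theta^+)$ is a stage. The chain rule gives (S1). The symmetry of $g_{\gamma+e_i+e_j}$ in $i,j$ gives $\dd\theta_\gamma=-\sum_i\theta_{\gamma+e_i}\wedge\dd u_i$, hence (S2). Finally, $\Omega_L=L\Omega_F+\Theta^+$, which gives (S3) with a defect $\delta^+\le\delta$. We write $\Lambda^+$ and $r^+$ for the new space and rank.

For an algebraic gate, all $\theta_\gamma$ are zero, as one sees by differentiating the defining equation. For $\exp$ they are all equal, and for $\ln$ only $\theta_0$ can be nonzero. Since $\M\Lambda^+/\M\Lambda$ embeds in $\M\Theta^+/\M\Theta$, these gates raise the rank by at most one. A free gate may raise it by more, and the next result bounds the number of inputs it then needs.

\begin{proposition}[Crossing the gap]\label{prop:jump}
Suppose that $\delta<\min\{\alpha,\beta\}$, that $(F,\Theta)$ is low, and that $(L,\Theta^+)$ is high. Then $\phi\ge(\alpha-\delta)(\beta-\delta)$.
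\end{proposition}
\begin{IEEEproof}
Let $U$ be the $L$-span of $\dd u_1,\dots,\dd u_\phi$, and put
\begin{equation*}
\Xi=L\Theta+U,\qquad J=L\Omega_F\cap(\Theta^++U).
\end{equation*}
Set $e=\delta-\delta^+$. By (S1), the spaces $L\Omega_F/L\Theta$ and $\Omega_L/\Theta^+$ have dimensions $N+\delta$ and $N+\delta^+$. The first maps onto the second, with a kernel of dimension $e$. Since $U\subset L\Omega_F$, it follows that
\begin{equation}\label{eq:J}
\dim J/\Xi\le e .
\end{equation}
Let $\mathcal D$ be the space of derivations of $L$ that annihilate $\Theta^++U$, and let $G$ be its field of constants. This field contains the $u_i$ and the $g_\gamma$. Therefore
\begin{equation}\label{eq:G}
\Theta^++U=\Xi+L\Omega_G ,
\end{equation}
where the inclusion $\supset$ holds because $\Theta^++U$ is the annihilator of $\mathcal D$.

\emph{Step 1: we show that}
\begin{equation}\label{eq:decomp}
c\cdot\omega\in\Omega_F+L\Omega_G\qquad\text{for all }c\in\Lambda^+ .
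\end{equation}
The point is that the first summand is $\Omega_F$ rather than $L\Omega_F$.

Put $W=\Xi\cap L\Omega_G$. We have $\dd\Xi\subset\Xi\wedge\Omega_L$, and $\mathcal D$ annihilates $\Xi$. So $\Xi$ is stable under $\Lie_\partial$ for $\partial\in\mathcal D$. These operators act on $L\Omega_G=L\otimes_G\Omega_G$ through the first factor. Thus $W$ is stable, and by Lemma~\ref{lem:descent} it is spanned by $W\cap\Omega_G$.

By Lemma~\ref{lem:gap}(a) and \eqref{eq:G}, we can write $c\cdot\omega=\nu+\zeta$ with $\nu\in\Xi$ and $\zeta\in L\Omega_G$. The form $c\cdot\omega$ is closed and annihilated by $\mathcal D$. Hence $\Lie_\partial\zeta=-\Lie_\partial\nu\in W$ for $\partial\in\mathcal D$. By Lemma~\ref{lem:descent}, after moving an element of $W$ from $\zeta$ to $\nu$, we may assume that $\zeta\in\Omega_G$.

Let $\eta$ be either $\nu$ or an element of $W\cap\Omega_G$. In both cases $\eta\in\Xi$ and $\dd\eta\in\bigwedge^2(L\Omega_G)$, because $\dd\nu=-\dd\zeta$. The map $L\Omega_G/W\to\Omega_L/\Xi$ is injective, and so is its exterior square. As $\dd\eta\in\Xi\wedge\Omega_L$, we conclude that $\dd\eta\in W\wedge L\Omega_G$.

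Now let $\partial'$ be any derivation of $L$ that vanishes on $F$. It annihilates $L\Omega_F$, which contains $\Xi$ and $W$. Therefore
\begin{equation*}
\Lie_{\partial'}\eta=\iota_{\partial'}\dd\eta\in W .
\end{equation*}
So $W$ is stable under all $\Lie_{\partial'}$, and $\Lie_{\partial'}\nu\in W$. The common field of constants of the $\partial'$ is $F$. Lemma~\ref{lem:descent}, applied to $L\otimes_F\Omega_F$, gives $\nu\in\Omega_F+W$. This proves \eqref{eq:decomp}.

\emph{Step 2: independent copies of the gate.}
Since $r^+\ge\alpha+\beta-\delta^+>\beta$, condition (L2) gives $A+\M\Lambda^+=\M^{\alpha+\beta}$. By (L1) and Lemma~\ref{lem:gap}(a), all $y_j$ lie in $L$. Choose a basis $a_1,\dots,a_l$ of $A\cap\M\Lambda^+$ with entries in $\C(t)$. Then
\begin{equation}\label{eq:l}
l=r^+-\beta\ge\alpha-\delta^+ .
\end{equation}
Put $h=\beta-\delta$. Let $\LL$ be the fraction field of the tensor product over $F$ of $h+1$ copies $L_0,\dots,L_h$ of $L$. This product is a domain because $F$ is algebraically closed, and
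\begin{equation}\label{eq:direct}
\Omega_{\LL}/\LL\Omega_F=\bigoplus_{i=0}^h\LL\Omega_{L_i}/\LL\Omega_F .
\end{equation}
Write $G_i$, $J_i$ and $y^{(i)}$ for the $i$th copies of $G$, $J$ and $y$, and set $\psi_i=y^{(i)}-y^{(0)}$ for $i\in[h]$.

By (L1), each $\psi_i$ is orthogonal to every vector of $A$ with entries in $\C(t)$. By Lemma~\ref{lem:gap}(d), some $h$ coordinates of $y$ are algebraically independent over $F$. The corresponding $h\times h$ submatrix of $(\psi_1,\dots,\psi_h)$ has algebraically independent entries, so the $\psi_i$ are linearly independent. Condition (L3) is a statement about the rank of a matrix over $\C(t)$, and so it also holds over $\LL$. It shows that the $hl$ forms
\begin{equation*}
\tau_{ij}=\psi_i\cdot\dd a_j\in\LL T,\qquad i\in[h],\ j\in[l],
\end{equation*}
are linearly independent.

\emph{Step 3: counting.}
Let $c\in\Lambda^+$, and subtract the $0$th copy of $c\cdot\omega$ from the $i$th. By \eqref{eq:decomp}, the difference lies in $\LL\Omega_{G_0}+\LL\Omega_{G_i}$. By Lemma~\ref{lem:gap}(a), it equals $\dd(c\cdot\psi_i)$ minus a logarithmic form. Lemma~\ref{lem:ros}, applied over the compositum of $G_0$ and $G_i$, yields
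\begin{equation*}
c\cdot\dd\psi_i\in\LL\Omega_{G_0}+\LL\Omega_{G_i}.
\end{equation*}
By linearity the same holds with $a_j$ in place of $c$. Differentiating $a_j\cdot\psi_i=0$, we obtain
\begin{equation*}
\tau_{ij}=-a_j\cdot\dd\psi_i=\eta_0+\eta_i
\end{equation*}
with $\eta_0\in\LL\Omega_{G_0}$ and $\eta_i\in\LL\Omega_{G_i}$. Since $\tau_{ij}\in\LL\Omega_F$, both summands lie in $\LL\Omega_F$ by \eqref{eq:direct}. By \eqref{eq:G}, it follows that $\tau_{ij}\in\LL J_0+\LL J_i$.

Let $Z$ be the span of the $\tau_{ij}$. We have $LT\cap\Theta^+=0$ and $J\subset\Theta^++U$, so $\dim(Z\cap\LL J_0)\le\phi$. The space $\Xi$ is spanned by elements of $\Omega_F$, so all its copies span the same subspace of $\LL J_0$. By \eqref{eq:J}, the image of $Z$ modulo $\LL J_0$ has dimension at most $he$. Hence $hl\le\phi+he$, and \eqref{eq:l} gives
\begin{equation*}
\phi\ge h(l-e)\ge(\beta-\delta)(\alpha-\delta).
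\end{equation*}
\end{IEEEproof}

\subsection{The effect of a circuit}
\noindent Consider a loop \eqref{eq:loop} with $p$ integrators at an admissible equilibrium, so that every signal is a power series in $t$. Suppose that its external signals belong to a stage $(F,\Theta)$ of defect $0$.

We first \emph{open} the loop, replacing $F$ by the algebraic closure $F'$ of $F(s)$ and $\Theta$ by $F'\Theta$. This gives a stage with the same rank and with defect at most $p$. We then pass through the gates of $f$ in topological order.

\begin{lemma}[Closing a loop]\label{lem:close}
The stage reached after the last gate of $f$ has defect $0$.
\end{lemma}
\begin{IEEEproof}
Call this stage $(L,\Theta')$. Let $\mathcal R$ be the real algebra of germs in the independent variables $(s,t)$ generated by the $s_i$, the external signals, and the partial derivatives of all orders of the gates of $f$, composed with their inputs. It is closed under each $\partial/\partial s_i$. For $h\in\mathcal R$, let $\bar h\in L$ be its restriction to the graph $s=s(t)$. We claim that
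\begin{equation}\label{eq:chain}
\dd\bar h\equiv\sum_i\overline{\partial h/\partial s_i}\;\dd\bar s_i\pmod{\Theta'+LT}.
\end{equation}
This is trivial for the states, and it holds for the external signals because $(F,\Theta)$ has defect $0$. It passes through each gate because $\theta_\gamma\in\Theta'$, and it is preserved by sums and products.

There exist $h_1,\dots,h_p\in\mathcal R$ such that all $\bar h_j$ are zero and the matrix $(\overline{\partial h_j/\partial s_i})$ is invertible over $\M$. Under (E1) we take the components of $f$. The case (E2) is treated in the Appendix. By \eqref{eq:chain}, all $\dd\bar s_i$ lie in $\Theta'+LT$. These forms span $\Omega_L$ modulo $\Theta'+LT$, so the defect is $0$.
\end{IEEEproof}

\begin{theorem}[Narrow circuits]\label{thm:general}
Suppose that the system admits a stage of defect $0$ and rank $0$. Consider a circuit of width at most $p<\min\{\alpha,\beta\}$ and fan-in less than $(\alpha-p)(\beta-p)$, at an admissible equilibrium. Then its output lies in a field $F\supset K$ that is closed under all $\partial_i$, and over which $(x,y)$ has transcendence degree at least $\alpha+\beta$.
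\end{theorem}
\begin{IEEEproof}
Starting from the given stage, go through the loops in order and then through the output network. By Lemma~\ref{lem:close}, every stage has defect at most $p$, and the last one has defect $0$. By Lemma~\ref{lem:gap}(c), every stage is low or high.

A step from a low stage to a high one raises the rank by at least $\alpha+\beta-2p\ge2$, so it must be the step through a free gate. By Proposition~\ref{prop:jump}, that gate would have at least $(\alpha-p)(\beta-p)$ inputs. Hence all stages are low, and the last stage $(F,\Theta)$ has rank $0$.

By Lemma~\ref{lem:gap}(b), the $\omega_j$ are then linearly independent modulo $\M\Omega_F$. This gives the bound on the transcendence degree. Finally, for $v\in F$ we can write $\dd v\in\sum_i\mu_i\dd t_i+\Theta$ with $\mu_i\in F$, and (S1) gives $\partial_iv=\mu_i\in F$.
\end{IEEEproof}

\section{Computing the capacity}\label{sec:capacity}
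\subsection{The system associated with a channel}
\noindent Let $P^\circ$ be $k$-regular with $k<m$, and put
\begin{equation*}
\alpha=k-1,\qquad\beta=m-k .
\end{equation*}
The inactive rows affect neither $C$ nor $z$. We hold them fixed and write $P$ for the $k\times m$ matrix of active rows. The variables $t$ are the differences $P_{ij}-P^\circ_{ij}$ for $i\in[k]$ and $j\in[m-1]$, and we write $\partial_{ij}$ for the corresponding derivations. Put $\ell_{ij}=\ln P_{ij}$ for $i\in[k]$ and $j\in[m]$, and let $K$ be the algebraic closure of $\C(t,\ell)$.

With $q$ the optimal output distribution, define
\begin{equation*}
x_j=q_j/q_m,\qquad y_j=\ln x_j,\qquad j\in[m-1].
\end{equation*}
We identify vectors of length $m$ and zero sum with vectors of length $m-1$ by dropping the last coordinate. By \eqref{eq:kkt}, and since $q$ lies in the row space of $P$,
\begin{align}
(P_i-P_k)\cdot y&=c_i-c_k, && i\in[k-1],\label{eq:Y}\\
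\textstyle\sum_{j<m}b_jx_j+b_m&=0, && b\in\ker P.\label{eq:X}
\end{align}
Let $A$ be the span of the $P_i-P_k$, and let $B=q\odot\ker P$. At each channel, these are orthogonal complements in the space of zero-sum vectors for the inner product $\sum_ja_jb_j/q_j$.

\begin{lemma}\label{lem:system}
The map $P\mapsto(q,A)$, from $k$-regular channels to pairs of a positive distribution and an $\alpha$-dimensional subspace of $\R^{m-1}$, is open. The data above form a linear-logarithmic system of type $(\alpha,\beta)$, which admits a stage of defect $0$ and rank $0$.
\end{lemma}
\begin{IEEEproof}
Let $(q',A')$ be close to $(q,A)$, and choose $v_i\in A'$ close to $P_i-q$. The function $D(\cdot\|q')$ increases strictly along rays from $q'$. We can therefore rescale the $v_i$ by factors close to $1$ so that $D(q'+v_i\|q')=C$. The point $q'$ remains in the relative interior of the convex hull of the rows $q'+v_i$. By \eqref{eq:kkt}, these rows form a nearby channel with image $(q',A')$. So the map is open.

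Condition (L1) follows from \eqref{eq:Y}, and from differentiating \eqref{eq:X} for a basis of $\ker P$ over $\C(t)$. By openness, the values of $A$ and of $B$ near $P^\circ$ contain open subsets of the real Grassmannians. Such subsets are Zariski dense in the complex Grassmannians, which gives (L2). The entries of the vectors $P_i-P_k$ are part of an affine coordinate system for $t$, which gives (L3).

Let $\Theta$ be the $K$-span of the closed forms $\dd\ell_{ij}-\dd P_{ij}/P_{ij}$. Then $(K,\Theta)$ is a stage of defect $0$, so its rank is $0$ or $m-1$. Suppose that it is $m-1$. Expand each $\omega_j$ in a basis of $\Theta$ chosen among the spanning forms. Applying the operators $\Lie_{\partial_{ij}}$ shows that the coefficients are constants. By Lemma~\ref{lem:ros} over $\C$, each $y_j$ is then a $\C$-linear combination of $1$ and the logarithms $\ell$. So all first derivatives of $y$ lie in $\C(t)$.

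Now apply $\partial_{11}+\partial_{21}$ to $(P_1-P_2)\cdot y=c_1-c_2$. We find
\begin{equation*}
\ell_{11}-\ell_{1m}-\ell_{21}+\ell_{2m}=(P_1-P_2)\cdot(\partial_{11}+\partial_{21})y ,
\end{equation*}
so the left side is a rational function. This is impossible, because its derivative with respect to $P_{11}$ has a simple pole at $P_{11}=0$. Hence the rank is $0$.
\end{IEEEproof}

\subsection{The lower bound}
\begin{theorem}[Integrators against fan-in]\label{thm:lower}
Let $P^\circ$ be $k$-regular, and let $0\le p<\min\{k-1,m-k\}$. Every circuit of width at most $p$ that computes the capacity near $P^\circ$ has a free gate with at least
\begin{equation*}
(k-1-p)(m-k-p)
\end{equation*}
inputs. The same holds for circuits that compute the optimal probability of one active symbol.
\end{theorem}
\begin{IEEEproof}
Suppose not. Fixing the inactive rows preserves admissibility, so Theorem~\ref{thm:general} applies by Lemma~\ref{lem:system}. Let $F$ be the field it provides.

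Since the active rows are independent, $K(x)=K(z_1,\dots,z_\alpha)$. By \eqref{eq:Y} and (L2), $K(y)=K(y_1,\dots,y_\beta)$. Hence $z_1,\dots,z_\alpha,y_1,\dots,y_\beta$ are algebraically independent over $F$. In particular $z_1\notin F$. As the numbering of the active symbols is arbitrary, this proves the second claim.

If the output is $C$, then $F$ contains $\partial_{11}C$. Since $z$ is a stationary point of $I$ on the active face, only the explicit dependence of $I$ on $P$ contributes to this derivative:
\begin{equation*}
\partial_{11}C=z_1(\ell_{11}-\ell_{1m}-y_1).
\end{equation*}
This is a nontrivial algebraic relation between $z_1$ and $y_1$ over $F$, a contradiction.
\end{IEEEproof}

\subsection{Analog implementations}
\noindent Two known descriptions of the capacity give circuits without free gates. The first is the flow of \cite{bccp},
\begin{equation}\label{eq:flow}
\dot z_i=z_i\big[D(P_i\|q)-I(z)\big],\qquad i\in[n],
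\end{equation}
with $q=\sum_iz_iP_i$ and output $I(z)$. Eliminating one variable by $\sum_iz_i=1$ leaves $n-1$ integrators. We call the result the \emph{vector-flow circuit}.

At every regular channel, the optimal input is an exponentially stable equilibrium of this circuit (compare \cite{bp}). Indeed, the Jacobian is block triangular, and an inactive symbol contributes the eigenvalue $D(P_i\|q)-C<0$. On the tangent space of the active face, the Jacobian is the product of the positive definite operator $\diag(z)-zz^\top$ and the negative definite Hessian of $I$, so its eigenvalues are negative. Running the circuit on the active rows alone takes $k-1$ integrators.

The second circuit solves the dual problem \cite{muroga,chiangboyd} for the matrix $P$ of active rows. Let the columns of $R$ be a basis of $\ker P$, and let $\lambda_0$ solve $P\lambda_0=(c_1,\dots,c_k)^\top$. Locally, both are obtained from $P$ and the $c_i$ by arithmetic. Consider
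\begin{equation}\label{eq:dual}
\dot s=-R^\top\exp(\lambda),\qquad\lambda=\lambda_0+Rs,\quad s\in\R^{m-k},
\end{equation}
with output $\ln\sum_je^{\lambda_j}$. By \eqref{eq:kkt}, the vector with entries $\lambda_j=C+\ln q_j$ has the form $\lambda_0+Rs$. It is an equilibrium because $R^\top q=0$, and the output there is $C$. The Jacobian $-R^\top\diag(e^\lambda)R$ is negative definite. For $k=m$ there is no integrator, and we recover Muroga's formula.

\begin{theorem}[Least number of integrators]\label{thm:exact}
Let $P^\circ$ be $k$-regular, and let $0\le\phi\le|m-2k+1|$. Among the circuits of fan-in at most $\phi$ that compute the capacity near $P^\circ$, the least width and the least total number of integrators both equal
\begin{equation*}
\min\{k-1,\ m-k\}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
One of the two circuits above attains this number. For any smaller $p$,
\begin{equation*}
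(k-1-p)(m-k-p)\ge|m-2k+1|+1>\phi,
\end{equation*}
so Theorem~\ref{thm:lower} excludes width $p$.
\end{IEEEproof}

\begin{theorem}[Optimality of the vector-flow circuit]\label{thm:flow}
Let $n\ge2$, $\phi\ge0$ and $m\ge2n-1+\phi$. The vector-flow circuit computes the capacity near every regular $n\times m$ channel, with $n-1$ integrators and no free gate. Every circuit of fan-in at most $\phi$ that computes the capacity near even one $n$-regular channel has a loop with at least $n-1$ integrators.
\end{theorem}
\begin{IEEEproof}
The first claim was shown above. The second is Theorem~\ref{thm:exact} with $k=n$.
\end{IEEEproof}

Larger gates do save integrators, at nearly the rate allowed by Theorem~\ref{thm:lower}.

\begin{theorem}[Tightness]\label{thm:upper}
Let $0\le p<\min\{k-1,m-k\}$. For every $P^\circ$ in a dense open subset of the $k$-regular channels, some circuit with $p$ integrators and fan-in $2(k-1-p)(m-k-p)$ computes the capacity near $P^\circ$. Its gates are analytic and its equilibrium is exponentially stable.
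\end{theorem}
\begin{IEEEproof}
Let $Y$ and $X$ be the affine subspaces of $\R^{m-1}$ defined by \eqref{eq:Y} and \eqref{eq:X}. At the solution, the tangent spaces of $Y$ and of $\ln X$ are the annihilators $A^\perp$ and $B^\perp$. They are complementary. Let $\Pi$ be the projection on $B^\perp$ along $A^\perp$.

Partition $[m-1]$ into sets $E_0,E_1,E_2,E_3$ of sizes $p$, $\alpha-p$, $\beta-p$, $p$, and write $v_{(i)}$ for the part of a vector $v$ indexed by $E_i$. We show in the Appendix that the following hold on a dense open set:
\begin{itemize}
\item[(G1)] $(x_{(0)},x_{(1)})$ are coordinates on $X$, and $(y_{(0)},y_{(2)})$ are coordinates on $Y$;
\item[(G2)] the point $x'\in X$ with $x'_{(0)}=x_{(0)}$ and $x'_{(1)}=0$ has no zero entry in $x'_{(2)}$;
\item[(G3)] the submatrix of $\Pi$ with rows $E_0$ and columns $E_3$ is invertible.
\end{itemize}

Take $s=y_{(0)}$ as the state and set $x_{(0)}=e^s$. By (G1), the linear equations express $x_{(3)}$ and $y_{(3)}$ in terms of the other coordinates, and they give
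\begin{equation*}
x_{(2)}=g+\Gamma x_{(1)},\qquad y_{(1)}=h+Hy_{(2)} .
\end{equation*}
Here $g,h,\Gamma,H$ are computed from $P$ and $s$ without free gates. By (G2), no entry of $g$ vanishes. Substitute $x_{(2)}=|g|\odot v$ and impose $y_{(i)}=\ln x_{(i)}$ for $i=1,2$. The result is
\begin{equation}\label{eq:inner}
v=\sgn g+\Gamma'\exp(H\ln v),
\end{equation}
where $\Gamma'=\diag(|g|)^{-1}\,\Gamma\,\diag\big(e^{h+H\ln|g|}\big)$ and $\sgn g$ is locally constant.

The linearization of \eqref{eq:inner} in $v$ is invertible. Indeed, a kernel vector corresponds to $u\in B^\perp$ and $u'\in A^\perp$ that vanish on $E_0$ and agree on $E_1\cup E_2$. Then $u-u'$ is supported on $E_3$, and $\Pi(u-u')=u$ vanishes on $E_0$. By (G3), $u=u'$, so both are zero. The entries of $v$ are therefore analytic functions of the $2(\alpha-p)(\beta-p)$ entries of $\Gamma'$ and $H$. We take these functions as the free gates.

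From $v$ we obtain all of $x$ and $y$, and we form $f_0(s)=y_{(3)}-\ln x_{(3)}$, which vanishes at the solution. A kernel vector of $\partial f_0/\partial s$ is the $E_0$-part of a vector in $A^\perp\cap B^\perp=0$. So this Jacobian has an invertible value $Q$ at $P^\circ$, and $\dot s=-Q^{-1}f_0(s)$ is exponentially stable at the solution. The output network recovers $q$ from $x$ and returns $D(P_1\|q)=C$.
\end{IEEEproof}

\subsection{Approximate computation}
\noindent A physical circuit only has to be accurate to some tolerance. For a fixed wiring diagram, the lower bound survives in the following form.

\begin{theorem}[Error of a narrow circuit]\label{thm:approx}
Let $0\le p<\min\{k-1,m-k\}$. Fix a closed ball $\mathcal B$ of $k$-regular channels, and a wiring diagram of width at most $p$ made of adders, multipliers and free gates with fewer than $(k-1-p)(m-k-p)$ inputs. Constants count as free gates without inputs. Then there are $\sigma,\kappa>0$ with the following property.

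Choose the free gates and a smooth equilibrium on $\mathcal B$ in any way. Suppose that $M\ge2$ bounds, throughout $\mathcal B$, the absolute values of the states, of the reciprocals of the Jacobian determinants of the loops, and of the derivatives of orders $0,\dots,\sigma+1$ of the free gates at their operating points. Then the output differs from $C$ by at least $M^{-\kappa}$ somewhere on $\mathcal B$.
\end{theorem}
\begin{IEEEproof}
Work at the center of $\mathcal B$. Introduce unknowns for all Taylor coefficients of the free gates and of the states, and for the reciprocals of the Jacobian determinants. Exact computation of $C$ under (E1) is a countable system of polynomial equations in these unknowns. The proof of Theorem~\ref{thm:lower} under (E1) uses only Taylor series and the chain rule. It therefore applies to complex formal series, and the system has no complex solution.

A field extension of $\C$ of countable dimension equals $\C$. So the equations lie in no maximal ideal, and $1$ is a polynomial combination of finitely many of them. Let $\sigma\ge1$ bound the orders of all Taylor coefficients involved.

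Evaluate this identity on the given circuit. Only the equations that compare the output with $C$ can fail. By implicit differentiation, the derivatives of the states and of the output up to order $\sigma+1$ are bounded on $\mathcal B$ by a fixed power of $M$. Hence some Taylor coefficient of the error, of order at most $\sigma$, has modulus at least $M^{-\kappa_1}$, with $\kappa_1$ fixed.

On the concentric ball of small radius $\rho$, the Taylor polynomial of degree $\sigma$ of the error thus reaches a fixed multiple of $\rho^\sigma M^{-\kappa_1}$. The remainder is at most $\rho^{\sigma+1}M^{\kappa_2}$, with $\kappa_2$ fixed. Taking $\rho=M^{-\kappa_3}$ with $\kappa_3$ large proves the claim.
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}
\noindent Theorem~\ref{thm:exact} can be read without reference to hardware. Once the active symbols are known, the primal problem has $k-1$ unknowns and the dual problem has $m-k$. No elementary substitution or elimination turns them into a sequence of nondegenerate systems, each with fewer unknowns than the smaller of the two. In particular, nondegenerate elementary scalar equations, solved one after another, suffice exactly when $k=2$ or $k\ge m-1$.

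The left side of \eqref{eq:profile} is the state-space profile of the minimal trellis of a maximum distance separable code of length $\alpha+\beta$ and dimension $\alpha$ \cite{forney}. Condition (L2) plays the role of maximum distance separability, and the integrators play the role of the trellis state.

Some regularity must be assumed of both the gates and the equilibrium. With merely continuous gates, Kolmogorov's theorem \cite{kolmogorov} represents the capacity by additions and functions of one variable. With no condition on the equilibrium, the equation $\dot s=0$ could simply hold the answer. For the same reason, our bounds do not cover machines whose result depends on their initial state or on their transient, as in \cite{bgp}. Finally, the exponent in Theorem~\ref{thm:approx} depends on the diagram, as it must, since polynomials of growing degree approximate the capacity without feedback.

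\section{Conclusion}\label{sec:conclusion}
\noindent We have determined how many integrators a circuit of algebraic and elementary gates needs in order to hold the exact capacity at an admissible equilibrium near a regular channel. We have also determined, generically and within a factor of two, how many inputs smooth gates need in order to lower that number. For channels with at least $2n-1$ outputs, no such circuit of algebraic and elementary gates improves on the vector-flow circuit.

Two questions remain open. The first is to close the factor of two between Theorems~\ref{thm:lower} and~\ref{thm:upper}. The second concerns $m<2n-1$. There, maximizing over $k$ in Theorem~\ref{thm:exact} gives $\lfloor(m-1)/2\rfloor$ integrators, but the circuits that attain this number depend on the set of active symbols. We do not know whether one circuit with that many integrators can serve all regular channels.

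\appendix[Proofs and computations]

\noindent\textbf{Proof of Lemma~\ref{lem:descent}.}
After passing to the quotient by the span of $W\cap V$, we may assume that $W\cap V=0$. Fix a basis of $V$. If $W\ne0$, take a nonzero element of $W$ with the fewest nonzero coordinates, and scale one of them to $1$. Its derivatives lie in $W$ and have fewer nonzero coordinates, so they vanish. The element then lies in $V$, a contradiction. Thus $W=0$ in the quotient, and there an element with $\mathcal Dv=0$ has all its coordinates in $G$.

\smallskip
\noindent\textbf{Regular channels.}
The Hessian of $I$ is negative definite on a face with linearly independent rows. Openness and analyticity therefore follow from the implicit function theorem and the strict inequalities in \eqref{eq:kkt}.

For existence, fix a positive distribution $q$ and zero-sum vectors $v_1,\dots,v_k$ of rank $k-1$ with $\sum_iv_i=0$. Rescale them by positive factors so that the $D(q+v_i\|q)$ take a common small positive value. The rows $q+v_i$, together with $n-k$ copies of $q$, form a $k$-regular channel.

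For density, take a positive channel with $C>0$. By Carath\'eodory's theorem and \eqref{eq:kkt}, it has an optimal input supported on affinely independent rows. Being stochastic, these rows are linearly independent. Moving the other rows slightly towards $q$ makes their inequalities strict.

\smallskip
\noindent\textbf{Lemma~\ref{lem:close} under (E2).}
Let $\mathfrak p\subset\mathcal R$ be the ideal of germs that vanish on the graph $s=s(t)$. Choose $h_1,\dots,h_l\in\mathfrak p$ whose $s$-gradients, restricted to the graph, are linearly independent over $\M$, with $l$ maximal. We must show that $l=p$.

Suppose that $l<p$. Number the states so that the minor in $s_1,\dots,s_l$ is not identically zero on the graph, the empty minor being $1$. The analytic vector field
\begin{equation*}
Vh=\det\frac{\partial(h_1,\dots,h_l,h)}{\partial(s_1,\dots,s_{l+1})}
\end{equation*}
preserves $\mathcal R$, and it preserves $\mathfrak p$ by the maximality of $l$. So $V^jf$ vanishes on the graph for all $j\ge0$. By analyticity, $f$ vanishes along the integral curve of $V$ through any nearby point of the graph. At a point where the minor is nonzero, this curve is nonconstant and keeps $t$ fixed. This contradicts (E2).

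\smallskip
\noindent\textbf{Conditions (G1)--(G3).}
Each condition requires certain rational functions of $(q,A)$ to be nonzero. By the openness in Lemma~\ref{lem:system}, it suffices to show that none of these functions vanishes identically. Fix $q$. Then $B^\perp$ is an arbitrary subspace of dimension $\alpha$, and $A^\perp$ is its orthogonal complement for an inner product $\langle\cdot,\cdot\rangle$ that depends only on $q$.

Condition (G1) holds for a generic subspace. For (G2), the entrywise quotient $u=(x'-x)/x$ is the vector of $B^\perp$ equal to $0$ on $E_0$ and to $-1$ on the nonempty set $E_1$. We need $u_j\ne-1$ for $j\in E_2$, which again holds for a generic subspace.

For (G3), let $v_1,\dots,v_p$ be an orthonormal basis of the vectors supported on $E_3$. Let $v'_1,\dots,v'_p$ be an orthonormal basis of the span of the vectors that represent the coordinate functionals indexed by $E_0$. The two families are orthogonal, because $E_0$ and $E_3$ are disjoint. Let $B^\perp$ be spanned by the $v_i+v'_i$ and by $\alpha-p$ independent vectors orthogonal to both families. Then $\Pi v_i=(v_i+v'_i)/2$. The matrix $(\langle\Pi v_i,v'_j\rangle)$ is half the identity, so (G3) holds for this choice.

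\end{document}
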